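# Unbiased Sequential Entropy Estimation in Turing's Perspective\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shannon's entropy on a countable alphabet can be estimated without bias if the sample size is allowed to be random. The cost of doing so is determined. Consider all distributions whose tails are no heavier than that of a given $\{p_k\}$ with finite entropy. An estimator that is unbiased, with finite variance and finite expected sample size, at each of them exists if and only if $\sum_k\sqrt{p_k/\ln(e/p_k)}<\infty$. When $\max_k p_k\le 1/2$, the minimax variance of unbiased estimators on this class is found, up to absolute constants, for every bound $n\ge1$ on the expected sample size. An estimator that uses no knowledge of the tail is unbiased whenever the entropy is finite, and asymptotically efficient whenever the series converges. On $K$ letters with $n\ge K/\ln K$, unbiasedness costs at most a constant factor in minimax risk. On infinite alphabets there are classes throughout which Zhang's estimator is efficient, while every unbiased estimator has infinite variance or infinite expected sample size somewhere in the class.

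\* *AMS Subject Classifications.* Primary 62G05; secondary 62L12, 62C20. *Keywords and phrases.* Entropy, unbiased sequential estimation, minimax variance, Turing's formula.

## 1 Introduction and Summary

Let $X_1,X_2,\dots$ be independent observations from a distribution $p=\{p_k\}$ on a countable alphabet, with entropy $H=H(p)=-\sum_k p_k\ln p_k$. Zhang (2012) based the estimation of $H$ on the series

$$H=\sum_{v=1}^\infty\frac1v\,\zeta_{1,v},\qquad \zeta_{1,v}=\sum_k p_k(1-p_k)^v. \tag{1}$$

For $v<m$, a sample of size $m$ with letter counts $y_k$ provides the unbiased estimator

$$Z_{1,v}=\sum_k\frac{y_k\,(m-y_k)_v}{(m)_{v+1}} \tag{2}$$

of $\zeta_{1,v}$, where $(m)_r$ is the falling factorial. It is a U-statistic whose kernel is Turing's formula (Zhang & Zhou, 2010). Adding the estimable terms of (1) gives Zhang's estimator $\hat H_z$, whose bias on a finite alphabet is exponentially small. No estimator with a fixed sample size has zero bias (Paninski, 2003). The question studied here is how much sampling it takes to recover all of (1), including the contribution of arbitrarily rare letters.

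A *procedure* $(\tau,T)$ consists of a stopping time $\tau\ge0$ and an estimate $T$ determined at time $\tau$. Both may use an auxiliary uniform variable $U$ on $(0,1)$, independent of the observations. The procedure is *unbiased at* $q$ if, under $q$, $\tau$ is almost surely finite, $T$ is integrable and $E_qT=H(q)$.

Montgomery-Smith & Schürmann (2014) gave unbiased procedures based on waiting times for letters. They noted that the sample size is not controlled and left the variance for later study. Their expected sample size is infinite on every infinite alphabet. The randomized truncation of McLeish (2011) and Rhee & Glynn (2015) removes the bias from a sequence of approximations that converges fast enough, but its failure for one sequence does not exclude other procedures.

More is known for biased estimators. On $K$ letters, a fixed accuracy takes order $K/\ln K$ observations (Valiant & Valiant, 2011), and the minimax risk was found by Jiao, Venkat, Han & Weissman (2015) and Wu & Yang (2016). On countable alphabets no rate holds for all distributions with finite entropy (Antos & Kontoyiannis, 2001). Zhang (2012) obtained the rate $1/n$ in mean squared error for power tails as heavy as $k^{-2}$. Mesner (2025) proved efficiency when $p_k=o(k^{-2})$, for an estimator which equals $\hat H_z$ by an identity of Schürmann (2015).

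The results below allow an arbitrary tail. Let $D_p(t)=\sum_k\min(p_k,t)$ and

$$\mathcal P(p)=\{q:\ D_q(t)\le D_p(t)\text{ for all }t>0\}.$$

If $p$ is arranged in decreasing order, then $D_p(t)=\min_m(mt+\sum_{k>m}p_k)$ and $\sum_{k>m}p_k=\sup_t(D_p(t)-mt)$. Thus $q\in\mathcal P(p)$ means that, for each $m$, the mass outside the $m$ likeliest letters is no larger under $q$ than under $p$. For $p$ uniform on $K$ letters, $\mathcal P(p)$ consists of all distributions with at most $K$ letters. Put

$$\omega(x)=\sqrt{\frac{x}{\ln(e/x)}},\qquad t_n=\frac1{n\ln(en)},\qquad \Lambda_n(p)=\sum_k\omega(\min(p_k,t_n)),$$

and write $\Lambda=\Lambda_1=\sum_k\omega(p_k)$ and $V=\sum_kp_k\ln^2p_k$. For $H(p)<\infty$, the following is proved.

1. Some procedure is unbiased, with finite variance and finite expected sample size, at every member of $\mathcal P(p)$ if and only if $\Lambda(p)<\infty$ (Theorem 3).
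2. If $\max_kp_k\le1/2$, the minimax variance on $\mathcal P(p)$ of unbiased procedures with expected sample size at most $n$ is, up to absolute constants, $[V(p)+\Lambda_n(p)^2]/n$ (Theorem 2).
3. For each $n\ge400$, one procedure has expected sample size at most $2n$ under every distribution and is unbiased whenever $H<\infty$. It is asymptotically efficient whenever $\Lambda<\infty$ (Theorem 4).
4. If the risk is variance plus sampling cost, a procedure depending only on the cost is minimax among unbiased procedures, up to an absolute constant, on all the classes in item 2 simultaneously (Theorem 5).

The construction replaces (1) by a faster series in the same indices. For $u=2\sin^2\phi\in[0,2]$, Fejér's kernel $F_d(u)=\sin^2(d\phi)/(d^2\sin^2\phi)$ is a polynomial in $u$ of degree $d-1$. For $j\ge0$ let

$$G_j(x)=\frac{4^j}{2}\int_x^2F_{2^j}(u)^2\,du=\sum_{v=0}^{2^{j+1}-1}\beta_{j,v}(1-x)^v,\qquad g_j(x)=xG_j(x),$$

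where the second equality defines the weights $\beta_{j,v}$. Lemma 2 shows that

$$H=-\ln2+\sum_{j=0}^\infty\eta_j,\qquad \eta_j=\sum_kg_j(p_k)=\sum_v\beta_{j,v}\,\zeta_{1,v}. \tag{3}$$

A sample of size $m\ge2^{j+1}$ gives the unbiased estimator $W_{j,m}=\sum_v\beta_{j,v}Z_{1,v}$ of $\eta_j$. The term $\eta_j$ concerns letters with probability near $4^{-j}$, yet about $4^j/j$ observations suffice to estimate it. Accordingly let

$$m_j=\left\lceil\frac{400\cdot4^j}{j+1}\right\rceil,\qquad\varepsilon_j=2^{-3j/2}.$$

Fix an integer $n\ge400$ and a number $\kappa>0$. Let $J=J(n)$ be the largest $j$ with $m_j\le n$. For $j\le J$, compute $W_j=W_{j,n}$ from the first $n$ observations. For $j>J$, let $W_j=W_{j,m_j}$ be based on successive new samples. Put $\hat b_j=|W_j|+\varepsilon_j$ and, for $j>J$,

$$\rho_j=\frac{\kappa\,\hat b_{j-1}}{\sqrt{m_j}},\qquad\pi_j=\min(1,\rho_{J+1},\dots,\rho_j). \tag{4}$$

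The sample for $W_j$ is actually drawn only if $U\le\pi_j$. These events are nested, and each is decided by $U$ and the earlier samples. The estimator and its sample size are

$$\hat H_{n,\kappa}=-\ln2+\sum_{j\le J}W_j+\sum_{j>J}\frac{W_j}{\pi_j}1_{[U\le\pi_j]},\qquad\tau_{n,\kappa}=n+\sum_{j>J}m_j1_{[U\le\pi_j]}. \tag{5}$$

Several ingredients come from earlier work. The reweighting in (5) and the square-root allocation in (4) follow McLeish (2011) and Rhee & Glynn (2015), with the allocation here estimated from the data. Gaining a logarithm by polynomial approximation, and limiting that gain by moment matching, follow Jiao *et al.* (2015) and Wu & Yang (2016); see also Hao & Orlitsky (2019). Lyu & Huang (2026) combine (1) with Chebyshev approximation and dyadic sample sizes in a biased streaming estimator for finite alphabets. The main new step is a lower bound, valid for all stopping rules, in which the difficulties at different probability scales add up.

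Section 2 contains the main results and Section 3 some remarks. Section 4 gives two adjustments of the sample size. Section 5 compares (5) with other estimators.

## 2 Main Results

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, $C_\theta$ depends only on $\theta$, and $A\asymp B$ means $cB\le A\le CB$. Let

$$D_j=D_p(4^{-j}),\qquad b_j=D_j+\varepsilon_j,\qquad\Gamma_n=\sum_{j\ge J(n)}\sqrt{m_j}\,b_j.$$

Both $D_j$ and $b_j$ are non-increasing and lose at most a factor 4 at each step. Also $1.5\,m_j\le m_{j+1}\le4m_j$ and $m_j\ge4\cdot2^j$. For $0<\theta\le1/2$ let $\omega_\theta(x)=x^{1-\theta}[\ln(e/x)]^{-\theta}$, so that $\omega=\omega_{1/2}$.

**Lemma 1** *For every $p$, $\sum_jD_j\asymp1+H$ and $\sum_j(j+1)D_j\asymp1+V$. For every $J\ge0$, with constants depending only on $\theta$,*

$$\sum_{j\ge J}\left(\frac{4^j}{j+1}\right)^\theta D_j\asymp\sum_k\omega_\theta(\min(p_k,4^{-J})).$$

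*Proof.* Consider one letter with $p_k>0$, and let $x=\min(p_k,4^{-J})\in(4^{-i-1},4^{-i}]$. Its contribution to $D_j$ is $x$ for $J\le j\le i$ and $4^{-j}$ for $j>i$. Its terms in the displayed sum rise geometrically up to $i$ and fall geometrically from $i+1$ on. Their total is therefore comparable to $x[4^i/(i+1)]^\theta$, and hence to $\omega_\theta(x)$. With $J=0$, its contributions to the first two sums are of order $x(i+1)$ and $x(i+1)^2$. □

Since $\omega(x)$ increases and $\omega(x)/x$ decreases, multiplying $t_n$ by a constant changes $\Lambda_n$ by at most a constant factor. As $4^{-J(n)}\asymp t_n$, Lemma 1 gives

$$\Gamma_n\le C(\Lambda_n+n^{-1/4}). \tag{6}$$

For $q\in\mathcal P(p)$ one has $\Gamma_n(q)\le\Gamma_n(p)$. By Lemma 1, each of $1+H$, $1+V$ and $\Lambda_n$ at $q$ is also at most $C$ times its value at $p$.

**Lemma 2** *The representation (3) holds, and $\eta_j\asymp D_j$. For $0<x\le2$,*

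$$0\le g_j(x)\le2\min(x,4^{-j}),\qquad|g_j'(x)|\le2\min(1,4^{-j}/x),\qquad\sum_jg_j'(x)=\ln(2/x)-1. \tag{7}$$

*Proof.* Let $d=2^j$. Since $F_{2d}=F_d\cos^2(d\phi)$,

$$f_j(u):=\frac{d^2}{2}F_d(u)^2=\frac{F_d(u)-F_{2d}(u)}{u}=\frac{2\sin^4(d\phi)}{d^2u^2}.$$

Now $F_1=1$, and $F_d(u)\to0$ as $d\to\infty$ for $u>0$. Hence $\sum_jf_j(u)=1/u$ and $\sum_jG_j(x)=\ln(2/x)$. This proves (3). It also proves the last part of (7), because $g_j'=G_j-xf_j$.

From $0\le f_j(u)\le\min(d^2/2,\,2/(d^2u^2))$, both $G_j(x)$ and $xf_j(x)$ lie between 0 and $2\min(1,1/(d^2x))$. The rest of (7) follows, and so does $\eta_j\le2D_j$.

For the reverse inequality let $x=2\sin^2\phi_x\le1$ and $a=\max(\phi_x,1/(2d))\le\pi/4$. Then

$$G_j(x)\ge\frac2{d^2}\int_a^{3a/2}\frac{\sin^4(d\phi)\cos\phi}{\sin^3\phi}\,\mathrm d\phi\ge\frac{c}{d^2a^2},$$

since the average of $\sin^4$ over any interval of length at least $1/4$ is bounded below. As $a^2\le C\max(x,d^{-2})$, it follows that $g_j(x)\ge c\min(x,4^{-j})$. □

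The next lemma accounts for the logarithm in $\Lambda$.

**Lemma 3** *Let $m\ge4\cdot2^j$. Then*

$$W_{j,m}=\eta_j+\frac1m\sum_{i=1}^m\left[g_j'(p_{X_i})-Eg_j'(p_{X_1})\right]+Q_{j,m},$$

*where*

$$Var(W_{j,m})\le\frac{CD_j}{m}\,e^{60\cdot4^j/m},\qquad EQ_{j,m}^2\le\frac{C4^jD_j}{m^2}\,e^{60\cdot4^j/m}.$$

**Corollary 1** *Let $m\ge m_j$ and $\hat b_j=|W_{j,m}|+\varepsilon_j$. For an absolute $c_0>0$,*

$$Var(W_{j,m})\le CD_j\varepsilon_j,\qquad E\hat b_j^2\le Cb_j^2,\qquad P(\hat b_j<c_0b_j)\le\frac{C\varepsilon_j}{b_j},\qquad E\hat b_j^{-1}\le\frac C{b_j}.$$

*Proof of Corollary 1.* Here $e^{60\cdot4^j/m}\le e^{0.15(j+1)}\le C2^{j/4}$, which gives the first bound. The second follows from it and $\eta_j\le2D_j$. By Chebyshev's inequality and Lemma 2,

$$P(W_{j,m}<\eta_j/2)\le\min(1,C\varepsilon_j/D_j)\le C\varepsilon_j/b_j.$$

Outside this event $\hat b_j\ge c_0b_j$, which gives the third bound. The fourth follows because $\hat b_j\ge\varepsilon_j$ always. □

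The proof of Lemma 3 uses a standard form of Bernstein's inequality.

**Lemma 4** *If a polynomial $f$ of degree at most $L$ satisfies $|f|\le M$ on $[0,2]$, then $x^{r/2}|f^{(r)}(x)|\le(eL)^rM$ for $0<x\le1$ and $r\ge0$.*

*Proof.* Bernstein's lemma on ellipses states that $|f(z)|\le Me^{Lt}$ for complex $z$, where $t\ge0$ is defined by $2\cosh t=|z|+|2-z|$ (DeVore & Lorentz, 1993, Chapter 4). For $a>0$ one has $|a+h|\le a+\operatorname{Re}h+|h|^2/(2a)$. With $z=x+h$ this gives $2+t^2\le2\cosh t\le2+|h|^2/x$. So $|f(x+h)|\le Me^{L|h|/\sqrt x}$. For $r\ge1$, apply Cauchy's estimate on the circle $|h|=r\sqrt x/L$ and use $r!\le r^r$. □

*Proof of Lemma 3.* Write $g=g_j$ and $d=2^j$, so that $g$ has degree $2d$. By (2), $W_{j,m}=\sum_k\hat g(y_k)$, where $\hat g$ is the unique unbiased estimator of $g(x)$ from a binomial $(m,x)$ count. With $\xi_{ik}=1_{[X_i=k]}-p_k$,

$$\hat g(y_k)=\sum_{S\subset\{1,\dots,m\}}\frac{g^{(|S|)}(p_k)}{(m)_{|S|}}\prod_{i\in S}\xi_{ik}.$$

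Indeed, the right side is a function of $y_k$. If the indicators are given any success probability $x$, its mean is the Taylor expansion of $g(x)$ about $p_k$.

Summation over $k$ is absolutely convergent and yields the Hoeffding decomposition of $W_{j,m}$. Terms belonging to different sets $S$ are orthogonal. Those with $|S|\le1$ are displayed in the lemma, and the others form $Q_{j,m}$.

For $|S|=r\ge1$ and bounded coefficients $a_k$, the variable $\sum_ka_k\prod_{i\in S}\xi_{ik}$ is an orthogonal projection of $\sum_ka_k\prod_{i\in S}1_{[X_i=k]}$. Its second moment is therefore at most $\sum_ka_k^2p_k^r$. So the sets of size $r$ contribute at most

$$\frac1{r!\,(m)_r}\sum_kp_k^r\,g^{(r)}(p_k)^2$$

to the variance. Apply Lemma 4 to $g$ with $M=2d^{-2}$, and to $g'$ with $M=2$. Together these give

$$x^rg^{(r)}(x)^2\le4d^{-2}\min(x,d^{-2})(2ed)^{2r}.$$

Only $r\le2d\le m/2$ occurs, so $(m)_r\ge(m/2)^r$. The contribution is thus at most $4d^{-2}D_ja^r/r!$ with $a=8e^2d^2/m\le60d^2/m$. Finally, $\sum_{r\ge1}a^r/r!\le ae^a$ and $\sum_{r\ge2}a^r/r!\le a^2e^a$. □

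**Theorem 1** *Let $n\ge400$ and $\kappa>0$. Under every distribution, $\tau_{n,\kappa}$ is almost surely finite and $E\tau_{n,\kappa}\le n+C\kappa\Gamma_n$. If $H<\infty$, then $E|\hat H_{n,\kappa}|\le C(1+H)$,*

$$E\hat H_{n,\kappa}=H,\qquad Var(\hat H_{n,\kappa})\le C\left(\frac{1+V+\Gamma_n}{n}+\frac{\Gamma_n}{\kappa}\right).$$

*Proof.* Regard all the $W_j$ as defined on the infinite sequence of observations. Then $W_J,W_{J+1},\dots$ are independent. By Corollary 1,

$$P(U\le\pi_j)\le E\rho_j\le C\kappa b_j/\sqrt{m_j}\to0,$$

which proves both claims about $\tau_{n,\kappa}$. Integration over $U$ gives $E|\hat H_{n,\kappa}|\le\ln2+\sum_jE|W_j|\le C\sum_jb_j\le C(1+H)$. Fubini's theorem and (3) now give unbiasedness.

Let $\psi_J=\sum_{j\le J}g_j'$. By Lemma 3,

$$\hat H_{n,\kappa}-H=\frac1n\sum_{i=1}^n\left[\psi_J(p_{X_i})-E\psi_J(p_{X_1})\right]+R+Y, \tag{8}$$

where

$$R=\sum_{j\le J}Q_{j,n}+\sum_{j>J}(W_j-\eta_j),\qquad Y=\sum_{j>J}W_j\left(\frac{1_{[U\le\pi_j]}}{\pi_j}-1\right).$$

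By (7), $|\psi_J(x)|\le C\ln(e/x)$. The first term of (8) therefore has variance at most $C(1+V)/n$.

Since $4^jD_j$ is non-decreasing and $m_J\le n<4m_J$, Lemma 3 and Corollary 1 give

$$ER^2\le C(J+1)^2\,\frac{4^JD_J}{n^2}\,2^{J/4}+C\sum_{j>J}D_j\varepsilon_j\le CD_J\varepsilon_J\le\frac{C\Gamma_n}{n}. \tag{9}$$

The last step uses $D_J\le\Gamma_n/\sqrt{m_J}$ and $\varepsilon_J\le C/\sqrt{m_J}$.

Given the observations, the factors in parentheses in $Y$ have mean zero. For indices $i\le j$, their covariance is $\pi_i^{-1}-1\le\sum_{J<l\le i}\rho_l^{-1}$. Moreover $\rho_l$ is independent of $(W_i,W_j)$ when $l\le i$. By Fatou's lemma and Corollary 1,

$$EY^2\le2\sum_{J<l\le i\le j}E\rho_l^{-1}\,E|W_iW_j|\le\frac C\kappa\sum_{J<l\le i\le j}\frac{\sqrt{m_l}}{b_l}\,b_ib_j\le\frac{C\Gamma_n}\kappa, \tag{10}$$

because $b_i\le b_l$ and $m_l$ grows geometrically. □

**Corollary 2** *Suppose $\Lambda<\infty$, and let $\sigma^2=Var(\ln p_{X_1})$. As $n\to\infty$, $E\tau_{n,n}/n\to1$ and*

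$$nE\left(\hat H_{n,n}+\frac1n\sum_{i=1}^n\ln p_{X_i}\right)^2\to0. \tag{11}$$

*Consequently $nVar(\hat H_{n,n})\to\sigma^2$, and $\sqrt n(\hat H_{n,n}-H)$ converges in law to $N(0,\sigma^2)$.*

*Proof.* Since $x\ln^2x\le C\omega(x)$, $V$ is finite. By dominated convergence $\Lambda_n\to0$, and so $\Gamma_n\to0$. By (7) and dominated convergence, $\psi_J(p_{X_1})\to\ln(2/p_{X_1})-1$ in mean square. The claims follow from Theorem 1 and (8)–(10). □

The limit $\sigma^2$ is the efficiency bound for entropy (see Mesner, 2025). The next two theorems show that Theorem 1 cannot be essentially improved. Let $\mathcal R_n(p)$ be the infimum of $\sup_{q\in\mathcal P(p)}Var_q(T)$ over all procedures that are unbiased and satisfy $E_q\tau\le n$ at every $q\in\mathcal P(p)$. These procedures may use $p$ and the labels of the letters.

**Theorem 2** *If $H(p)<\infty$ and $\max_kp_k\le1/2$, then for every integer $n\ge1$,*

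$$\mathcal R_n(p)\asymp\frac{V(p)+\Lambda_n(p)^2}{n}.$$

*The constants are absolute, and the two sides are infinite together.*

**Theorem 3** *Let $H(p)<\infty$ and $0<\theta\le1/2$. There is a procedure that is unbiased, with $Var_q(T)<\infty$ and $E_q\tau^{2\theta}<\infty$, at every $q\in\mathcal P(p)$ if and only if $\sum_k\omega_\theta(p_k)<\infty$. In particular, finite variance and finite expected sample size are attainable if and only if $\Lambda(p)<\infty$.*

Three lemmas are needed. The first is an explicit version of the moment matching in Wu & Yang (2016). Its nodes are chosen in the manner of Špalek (2008).

**Lemma 5** *For every integer $L\ge2$ there are random variables $\Xi^0$ and $\Xi^1$, each taking finitely many values in $[0,L^2]$, whose first $L$ moments agree, whose common mean is at most $1/4$, and which satisfy $E(\Xi^0\ln\Xi^0)-E(\Xi^1\ln\Xi^1)\ge c$.*

*Proof.* Let $\mathcal S=\{2,3\}\cup\{1,4,9,\dots,L^2\}$, $A(z)=\prod_{a\in\mathcal S}(1-z/a)$ and $\gamma_a=1/A'(a)$. Then $1/A(z)=\sum_a\gamma_a/(z-a)$. Expansion at infinity shows that $\sum_a\gamma_aa^r=0$ for $0\le r\le L$. For $1\le i\le L$,

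$$\prod_{l\le L,\ l\ne i}\left|1-\frac{i^2}{l^2}\right|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12,$$

so that $|A'(i^2)|\ge|1-i^2/2|\,|1-i^2/3|/(2i^2)\ge ci^2$. Also $|A'(2)|,|A'(3)|\ge c$, since the corresponding infinite products converge to nonzero limits. Hence $\sum_a|\gamma_a|\le C_1$ for an absolute $C_1$. Using $\sum_a\gamma_a=0$ and $A(-z)\le e^{3z}$ for $z\ge0$,

$$\sum_a\gamma_a\ln a=\int_0^\infty\sum_a\gamma_a\left(\frac1{1+z}-\frac1{a+z}\right)dz=\int_0^\infty\frac{dz}{A(-z)}\ge\frac13.$$

Give each $a\in\mathcal S$ probability $\max(\gamma_a,0)/(4C_1a)$ under $\Xi^0$ and $\max(-\gamma_a,0)/(4C_1a)$ under $\Xi^1$. Put the remaining mass at 0. □

A prior on $\mathcal P(p)$ is now built that perturbs all scales at once. Let letter 1 have the largest probability under $p$. Then

$$q\in\mathcal P(p)\quad\text{whenever}\quad\sum_{k\ge2}\min(q_k,t)\le\sum_{k\ge2}\min(p_k,t)\ \text{ for all }t. \tag{12}$$

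Indeed, $\min(q_1,t)\le\min(p_1,t)$ for $t\le p_1$, and $D_p(t)=1$ for $t>p_1$.

Let $j_*$ be a large absolute constant, and fix a starting level $i\ge j_*$. Divide the letters $k\ge2$ with $p_k>0$ into blocks

$$I_i=\{k\ge2:p_k\ge4^{-i}\},\qquad I_j=\{k\ge2:4^{-j}\le p_k<4^{1-j}\}\quad(j>i).$$

Put $N_j=|I_j|$, $w_j=N_j4^{-j}$ and $\ell_j=\lfloor4^j/(200j)\rfloor$. Then $\sum_jw_j\le1$ and

$$\sum_{k\ge2}\omega_\theta(\min(p_k,4^{-i}))\le C\sum_{j\ge i}\ell_j^\theta w_j. \tag{13}$$

Call block $j$ *rich* if $N_j\ge2^{j/2}$. For a rich block and $b\in\{0,1\}$, draw independent copies $\Xi_k$, $k\in I_j$, of $\Xi^b$ with $L=6j$. If $\sum_{k\in I_j}\Xi_k\le N_j/2$, set $q_k=4^{-j}\Xi_k$ on the block. Otherwise set the whole block to zero. Let $\mu_j^b$ be the resulting law, let $\mu_j=(\mu_j^0+\mu_j^1)/2$, and let $\Omega_j$ be its finite support.

All letters $k\ge2$ outside rich blocks receive probability zero. Letter 1 receives the remaining mass, which is at least $1/2$. Each point of $\Omega=\prod_{j\text{ rich}}\Omega_j$ is thereby a distribution $q$. It belongs to $\mathcal P(p)$ by (12), because

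$$\sum_{k\in I_j}\min(q_k,t)\le\min(w_j,N_jt)\le\sum_{k\in I_j}\min(p_k,t).$$

For a given procedure let $r_j(q)=E_q\big(|T-H(q)|\,1_{[\tau>\ell_j]}\big)$.

**Lemma 6** *Let block $j$ be rich, and fix all other blocks. Suppose that at each resulting $q\in\Omega$ the procedure is unbiased, $Var_q(T)\le s^2$ and $P_q(\tau>\ell_j)\le1/2$. Then*

$$w_j\le C\left(\int r_j\,d\mu_j+4^{-j}s\right).$$

*Proof.* Let $P_b$ and $E_b$ refer to drawing block $j$ from $\mu_j^b$ and then sampling from $q$. Take $j_*$ large enough that $L^2\le N_j/8$ and $\exp(-N_j/(32L^4))\le2^{-L}$. By Hoeffding's inequality, a sum of at most $N_j$ independent variables, each distributed as $\Xi^0$ or $\Xi^1$, then exceeds $3N_j/8$ with probability at most $2^{-L}$.

*Step 1. The laws of $(X_1,\dots,X_{\ell_j})$ under $P_0$ and $P_1$ are within $2\cdot16^{-j}$ in total variation.*

Change the laws of the $\Xi_k$ from $\Xi^0$ to $\Xi^1$ one at a time. When $\Xi_k$ is changed, condition on the others. Except with probability $2^{-L}$, their sum is at most $3N_j/8$. In that case $q_k=4^{-j}\Xi_k$ for every value of $\Xi_k$. The sum $q_1+q_k\ge1/2$ and all remaining probabilities are then fixed.

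The sample with letters 1 and $k$ merged has a law free of $\Xi_k$. Given this sample, the $y\le\ell_j$ merged positions have law $(\delta_1+\vartheta(\delta_k-\delta_1))^{\otimes y}$. Here $\delta$ denotes a point mass and $\vartheta=q_k/(q_1+q_k)\le2L^24^{-j}$. The coefficient of $\vartheta^r$ in this law has $\ell^1$ norm at most $\binom yr2^r$, and the first $L$ moments of $\vartheta$ are unchanged. So the law changes by at most

$$\sum_{r>L}\frac{(4\ell_jL^24^{-j})^r}{r!}\le\sum_{r>L}(4e\,\ell_jL\,4^{-j})^r\le2^{-L}.$$

There are $N_j\le4^j$ changes, each costing at most $2\cdot2^{-L}$. This proves Step 1.

*Step 2. There are numbers $h_0,h_1$ with $\Delta=h_1-h_0\ge cw_j$ and $E_b(H(q)-h_b)^2\le(\Delta/100)^2$.*

Let $\varphi(x)=-x\ln x$. Let $a$ be the fixed total mass of letter 1 and block $j$, and let $h$ be the fixed contribution of the other blocks to the entropy. Then

$$H(q)=h+\varphi\Big(a-\sum_{k\in I_j}q_k\Big)+\sum_{k\in I_j}\varphi(q_k).$$

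Define $h_b=h+\varphi(a-w_jE\Xi^b)+N_jE\varphi(4^{-j}\Xi^b)$. Since the means of $\Xi^0$ and $\Xi^1$ agree, Lemma 5 gives $\Delta\ge cw_j$.

One has $|\varphi'|\le1$ on $[1/2,1]$. So when $\sum_k\Xi_k\le N_j/2$, the difference $|H(q)-h_b|$ is at most the sum of the absolute values of two centered sums. Each has $N_j$ independent terms bounded by $Cj^34^{-j}$. The complementary event has probability at most $2^{-L}$, and on it $|H(q)-h_b|\le Cj^3w_j$. Hence

$$E_b(H(q)-h_b)^2\le Cj^6w_j^2\,(N_j^{-1}+2^{-L}).$$

This proves Step 2 when $j_*$ is large.

*Step 3.* Let $B=\{\tau\le\ell_j\}$. Unbiasedness gives $|E_q[(T-H(q))1_B]|\le r_j(q)$. By Step 2,

$$|E_b[(T-h_b)1_B]|\le E_br_j+\Delta/100.$$

Put $\Phi=(T-h_0)1_B$. Since $P_1(B)\ge1/2$,

$$E_1\Phi-E_0\Phi\ge\Delta/2-\Delta/50-E_0r_j-E_1r_j.$$

On the other hand, $\Phi$ is a function of $U,X_1,\dots,X_{\ell_j}$, and $E_b\Phi^2\le C(s^2+\Delta^2)$. Step 1 and the Cauchy–Schwarz inequality give $|E_1\Phi-E_0\Phi|\le C4^{-j}(s+\Delta)$. For large $j_*$ it follows that $\Delta/4\le E_0r_j+E_1r_j+C4^{-j}s$. □

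**Lemma 7** *Let $0<\theta\le1/2$, $n\ge1$ and $i'\ge i$, with $\ell_{i'}^{2\theta}\ge2n$. Fix the blocks with $j<i'$. Suppose that at each resulting $q\in\Omega$ the procedure is unbiased, $Var_q(T)\le s^2$ and $E_q\tau^{2\theta}\le n$. Then*

$$\sum_{j\ge i'}\ell_j^\theta w_j\le C_\theta\,(1+s\sqrt n).$$

*Proof.* The blocks that are not rich contribute at most $\sum_j2^j2^{j/2}4^{-j}\le C$. Let $\mu$ be the product of the $\mu_j$ over rich $j\ge i'$. By Markov's inequality Lemma 6 applies to each of these blocks. Averaging over the others gives $w_j\le C(\int r_j\,d\mu+4^{-j}s)$, with the same $\mu$ for every $j$. Since $\ell_j$ grows geometrically,

$$\sum_{j\ge i'}\ell_j^\theta\,r_j(q)=E_q\Big(|T-H(q)|\sum_{j\ge i'}\ell_j^\theta1_{[\ell_j<\tau]}\Big)\le C_\theta E_q\big(|T-H(q)|\,\tau^\theta\big)\le C_\theta\,s\sqrt n.$$

Integrate with respect to $\mu$, and use $\sum_j\ell_j^\theta4^{-j}\le C$. □

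*Proof of Theorem 2.* For the upper bound assume $\Lambda(p)<\infty$, and note that $V(p)\ge\ln^22$. If $n\ge800$, apply Theorem 1 with initial size $n'=\lfloor n/2\rfloor$ and $\kappa=cn/\Gamma_{n'}(p)$. For small $c$, the expected sample size is at most $n$ throughout $\mathcal P(p)$. By (6), the variance is at most $C[V(p)+\Lambda_n(p)^2]/n$.

If $n<800$, run the procedure for 800 with probability $1/800$ and multiply its output by 800. Otherwise report 0 without sampling. The bound persists because $H^2\le V$.

For the lower bound, suppose that a procedure is unbiased on $\mathcal P(p)$, with $E_q\tau\le n$ and $Var_q(T)\le s^2$ there. Let $i=i'$ be the least integer $i\ge j_*$ with $\ell_i\ge2n$, so that $4^{-i}\asymp t_n$. Lemma 7 and (13), with $\theta=1/2$, give

$$\Lambda_n(p)\le C(1+s\sqrt n). \tag{14}$$

It remains to treat $V$. Let $a_k=\min(\ln(1/p_k),\ln(e/t_n))$ and $V'=\sum_{k\ge2}p_ka_k^2$. Then $V'\ge(\ln^22)/2$ and $a_k\le C\sqrt n$. For $0\le t\le t^*=c_1/\sqrt{nV'}$, define $q^t_k=p_k(1/4+ta_k)$ for $k\ge2$, and give the remaining mass to letter 1.

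For a small absolute $c_1$ one has $q^t_k\le p_k/2$ for $k\ge2$. Hence $q^t_1\ge1/2$, and $q^t\in\mathcal P(p)$ by (12). Furthermore,

$$\frac{d}{dt}H(q^t)=\sum_{k\ge2}p_ka_k\ln\frac{q^t_1}{q^t_k}\ge V',\qquad\chi^2(q^{t^*}\,\|\,q^0)\le6(t^*)^2V'=\frac{6c_1^2}{n}.$$

For small $c_1$, samples of size $10n$ from $q^0$ and $q^{t^*}$ are therefore within $1/2$ in total variation. For $q$ equal to either distribution, the event $\{\tau\le10n,\ |T-H(q)|\le s\sqrt{10}\}$ has $P_q$-probability at least $0.8$. The two events must intersect, so $t^*V'\le2s\sqrt{10}$. That is,

$$ns^2\ge cV'\ge c.$$

Now (14) gives $\Lambda_n(p)^2\le Cns^2$. Since $x\ln^2x\le C\omega(x)$, also $V(p)\le1+V'+C\Lambda_n(p)\le Cns^2$. □

*Proof of Theorem 3.* For sufficiency, take $n=400$ and $\kappa=1$, and replace $\sqrt{m_j}$ by $m_j^\theta$ in (4). Termination and unbiasedness follow as in Theorem 1. Here $J=0$, so all the $W_j$ are independent and $Var(\sum_jW_j)\le C$. The calculation (10) and the subadditivity of $x^{2\theta}$ give

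$$EY^2\le C_\theta\sum_jm_j^\theta b_j,\qquad E\tau^{2\theta}\le400+\sum_{j\ge1}m_j^{2\theta}E\rho_j\le400+C\sum_jm_j^\theta b_j.$$

By Lemma 1, these are finite throughout $\mathcal P(p)$ when $\sum_k\omega_\theta(p_k)<\infty$.

For necessity, build $\Omega$ with $i=j_*$. It is compact in the product topology, and $q$ varies continuously on it in total variation. The function $\Psi(q)=E_q(T^2+\tau^{2\theta})$ is finite on $\Omega$ by assumption. It is lower semicontinuous, being the supremum over $m$ of the continuous functions $E_q[\min(T^2+\tau^{2\theta},m)1_{[\tau\le m]}]$.

By Baire's theorem, one of the closed sets $\{\Psi\le n\}$, $n\ge1$, has an interior point. Thus $\Psi\le n$ once the blocks below some level $i'$ are suitably fixed. Increase $i'$, fixing further blocks, until $\ell_{i'}^{2\theta}\ge2n$. Lemma 7 gives $\sum_j\ell_j^\theta w_j<\infty$. By (13), $\sum_k\omega_\theta(p_k)<\infty$. □

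**Example 1** *Let $p_k$ be of order $k^{-\lambda}$ with $\lambda>1$. The series in Theorem 3 converges exactly when $\theta<1-1/\lambda$. This bound is the exponent $\delta$ by which Zhang (2012) classifies tails. Finite variance with finite expected sample size is attainable on $\mathcal P(p)$ exactly when $\lambda>2$.*

**Example 2** *Let $p_k$ be of order $k^{-2}(\ln k)^{-b}$. Then $\Lambda<\infty$ exactly when $b>1$. For $0<b\le1$, every member of $\mathcal P(p)$ has ordered probabilities $o(k^{-2})$, so $\hat H_z$ is efficient at each of them by Mesner (2025). Nevertheless every procedure unbiased on $\mathcal P(p)$ has infinite variance or infinite expected sample size at one of them.*

Taking $p$ uniform in Theorem 2 settles the finite case.

**Corollary 3** *For the class of distributions with at most $K\ge2$ letters, and every $n\ge1$,*

$$\mathcal R_n\asymp\frac{\ln^2K}{n}+\min\left\{\frac{K^2}{n^2\ln^2(en)},\ \frac{K}{n\ln K}\right\}.$$

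## 3 Remarks

The gap in Example 2 has a simple source. A biased estimator may ignore all letters below a certain probability, provided that their total contribution is small. By Lemma 6, an unbiased procedure must recover each rich scale on the event that it samples long enough to resolve that scale. Lemma 7 charges all the scales to the single quantity $E(|T-H|\sqrt\tau)$. The criterion is therefore the convergence of a series rather than a rate of decay.

Zhang (2012) also mentions mutual information, where dependence among three entropy estimators complicates the analysis. Suppose the joint distribution of a pair $(X,X')$ has $\Lambda<\infty$. So do the marginals, since $\omega$ is subadditive. Apply $\hat H_{n,n}$ to the two coordinates and to the pairs of one sequence, and combine the results as $H_X+H_{X'}-H_{X,X'}$. The resulting estimator is exactly unbiased, and its expected sample size is $n+o(n)$. Adding the three expansions (11) shows that $n$ times its variance tends to

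$$Var\left(\ln\frac{p(X,X')}{p_X(X)\,p_{X'}(X')}\right),$$

whatever the dependence between the coordinates.

The lower bounds concern a class $\mathcal P(p)$. They do not prevent a procedure from performing well at one prescribed distribution. The estimate (5) may be negative, and truncating it would introduce bias. The numerical constants were chosen to simplify the proofs, and no claim is made about performance in small samples.

## 4 Sample Size Adjustment

When $\Lambda=\infty$, Theorem 1 gives no bound on the expected sample size. The first adjustment provides a bound that is known before sampling. Take $\kappa=n$ and put

$$S_j=\sum_{J<l\le j}\sqrt{m_l}\,\hat b_{l-1},\qquad\rho_j^\star=\frac{\rho_j}{(1+S_j)^2}.$$

Let $(\tau_n^\star,\hat H_n^\star)$ be defined by (4) and (5) with $\rho_j^\star$ in place of $\rho_j$.

**Theorem 4** *For $n\ge400$, $E\tau_n^\star\le2n$ under every distribution, and $\hat H_n^\star$ is unbiased whenever $H<\infty$. If $\Lambda<\infty$, its variance is finite and all conclusions of Corollary 2 hold for $(\tau_n^\star,\hat H_n^\star)$.*

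*Proof.* For every sequence of observations,

$$\sum_{j>J}m_j\rho_j^\star=n\sum_{j>J}\frac{S_j-S_{j-1}}{(1+S_j)^2}\le n.$$

Hence $E\tau_n^\star\le2n$. Unbiasedness, (8), (9) and the bound $E\tau_n^\star\le n+Cn\Gamma_n$ are obtained as before.

The variables $S_{l-1}$ and $\hat b_{l-1}$ are independent. Also $ES_{l-1}^2\le C\Gamma_n^2$ by Minkowski's inequality, and $m_lb_l^2\le\Gamma_n^2$. Therefore

$$E\frac1{\rho_l^\star}\le\frac{2\sqrt{m_l}}{n}\left[E(1+S_{l-1})^2\,E\hat b_{l-1}^{-1}+m_lE\hat b_{l-1}\right]\le C(1+\Gamma_n)^2\frac{\sqrt{m_l}}{nb_l}.$$

Since $\rho_l^\star$ is independent of $W_l,W_{l+1},\dots$, the calculation (10) gives $EY^2\le C(1+\Gamma_n)^2\Gamma_n/n$. The proof of Corollary 2 now applies. □

The upper bound in Theorem 2 chooses $\kappa$ from the class. The second adjustment needs no such knowledge. Suppose each observation costs $\kappa^{-2}$, so that the risk is $Var(T)+\kappa^{-2}E\tau$. Let

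$$M_\kappa(p)=\sqrt{1+V(p)}+\inf_{N\ge1}\left\{\frac N\kappa+\Lambda_N(p)\right\},$$

where $N$ ranges over the integers. By Lemma 1, $M_\kappa(q)\le CM_\kappa(p)$ for $q\in\mathcal P(p)$.

**Theorem 5** *For each integer $\kappa\ge400$ there is one procedure that, at every $p$ with $H(p)<\infty$, is unbiased and has risk at most $CM_\kappa(p)/\kappa$. If in addition $\max_kp_k\le1/2$, every procedure unbiased on $\mathcal P(p)$ has supremum risk at least $cM_\kappa(p)/\kappa$ on that class.*

*Proof.* For the lower bound, let the supremum risk be $S/\kappa<\infty$, and put $N=\lfloor\kappa S\rfloor+1$. Then $E_q\tau\le N$ and $N/\kappa\le S+1$. Theorem 2 gives $(S+1)S\ge c(V+\Lambda_N^2)$. As $V\ge\ln^22$, this yields first $S\ge c$ and then $S\ge cM_\kappa(p)$.

For the upper bound, compute pilot values $\hat b_0,\hat b_1,\dots$ from independent samples of sizes $m_0,m_1,\dots$. Let $J_0=J(\kappa)$, and stop at the first index $\hat J\ge J_0$ with $\kappa\hat b_{\hat J}\le\sqrt{m_{\hat J}}$. By Corollary 1 and Markov's inequality, $\hat J$ is almost surely finite. Set

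$$\hat V=\sum_{j\le J_0}(j+1)\hat b_j\ge1,\qquad n=\max\big(m_{\hat J},\lceil\kappa\hat V^{1/2}\rceil\big)\ge\kappa,$$

and compute $\hat H_{n,\kappa}$ from new observations. The pilot uses at most $Cn$ observations. By Theorem 1 the result is integrable and unbiased, and $\kappa$ times its risk is at most

$$C\,E\left[\frac n\kappa+\frac{\kappa(1+V)}n+\Gamma_n\right]. \tag{15}$$

Assume $M=M_\kappa(p)<\infty$, and let $N=\lceil\kappa M\rceil$ and $J_1=J(N)$. Since $\Lambda_N$ is non-increasing in $N$, one has $\Lambda_N\le M$, and so $\Gamma_N\le CM$. Let $\bar V=\sum_{j\le J_0}(j+1)b_j$, which is at most $C(1+V)\le CM^2$.

For the first term of (15), Markov's inequality gives

$$Em_{\hat J}\le m_{J_1}+\sum_{j\ge J_1}m_{j+1}P\big(\kappa\hat b_j>\sqrt{m_j}\big)\le N+C\kappa\Gamma_N\le C\kappa M.$$

Also $E\hat V^{1/2}\le C\bar V^{1/2}\le CM$. Thus $En\le C\kappa M$.

For the second term, split the sum $\sum_j(j+1)D_j\asymp1+V$ into three ranges.

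- The indices $j\le2J_0$ contribute at most $C\bar V$, by monotonicity of $D_j$.
- The indices $2J_0<j<J_1$ contribute at most $CN/\kappa$, since there $j+1\le Cm_j/\kappa$.
- The indices $j\ge J_1$ contribute at most $\Gamma_N$.

Hence $1+V\le C(\bar V+M)$. By the Cauchy–Schwarz inequality, $\bar V^2\le\hat V\sum_{j\le J_0}(j+1)b_j^2/\hat b_j$, so Corollary 1 gives $E\hat V^{-1}\le C/\bar V$. The second term therefore has mean at most $C(\bar V^{1/2}+M)\le CM$.

For the third term, $J(n)\ge\hat J$ implies $\Gamma_n\le\Gamma_N+C\sqrt N\,b_{\hat J}$. The stopping rule gives

$$b_{\hat J}\le\frac{\sqrt{m_{\hat J}}}{c_0\kappa}+\sum_{j\ge J_0}b_j1_{[\hat b_j<c_0b_j]}.$$

By Corollary 1, $Eb_{\hat J}\le C\sqrt{M/\kappa}+C\varepsilon_{J_0}\le C\sqrt{M/\kappa}$. Hence $E\Gamma_n\le CM$. □

## 5 Comparison to Other Estimators

The recurrence estimator of Montgomery-Smith & Schürmann (2014) waits until the first observed letter appears again. On $K$ letters the expected wait is $\sum_kp_k/p_k=K$. At the uniform distribution its variance is of order one, so the product of variance and expected sample size is of order $K$. By Theorem 1, both factors are at most $C\Lambda$ for $\hat H_{400,400}$. Their product is thus $O(K/\ln K)$ for every distribution on $K$ letters, with $K$ unknown. It remains finite on infinite alphabets with $\Lambda<\infty$.

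One could instead truncate Zhang's series (1) at a random index $N$ independent of the data, and divide an unbiased estimate of its $v$th term by $\alpha_v=P(N\ge v)>0$. Conditioning on $N$ and applying Jensen's inequality, the second moment of this estimator is at least

$$\sum_v\frac{\zeta_{1,v}}{v\alpha_v}\sum_{w\ge v}\frac{\zeta_{1,w}}w\ge\sum_v\frac{\zeta_{1,2v}^2}{2v\alpha_v}.$$

By the Cauchy–Schwarz inequality, its product with $EN=\sum_v\alpha_v$ is at least $\frac12\big(\sum_v\zeta_{1,2v}/\sqrt v\big)^2$. This is finite only if $\sum_k\sqrt{p_k}<\infty$. Such a truncation therefore fails in Example 2 for $1<b\le2$, where (5) is unbiased and efficient.

Among estimators with a fixed sample size $n\ge K/\ln K$, the minimax mean squared error on $K$ letters is of order

$$\frac{K^2}{(n\ln K)^2}+\frac{\ln^2K}{n}$$

(Jiao *et al.*, 2015; Wu & Yang, 2016). Corollary 3 gives the same order in this range. Indeed, $\ln(en)\asymp\ln K$ for $n\le K^2$, and the term $(\ln^2K)/n$ dominates both expressions for $n>K^2$. The optimal risk on a finite alphabet is therefore attainable, up to a constant factor, with zero bias and expected sample size at most $n$.
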